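# The Price of Merging Inputs in the Robust Minimal Controllability Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** The sparsest input matrix that keeps a linear system controllable after any $s$ input failures may use many inputs. We ask how much sparsity is lost when the number of inputs is limited to $\beta$ times the smallest feasible number. We determine the worst-case loss factor over all $n\times n$ dynamics matrices and all $s$. It is $n/4+O(1)$ for $\beta=1$. For every fixed $\beta>1$, it is $\kappa(\beta)\sqrt{\ln n}+O_\beta(1)$, where $\kappa$ is explicit and $\kappa(2)\approx0.878$. For $\beta=n^\delta$, it converges to the integer $K$ whenever $\frac1{K(K+1)}<\delta<\frac1{K(K-1)}$. The square-root bound is achieved by a random merging rule that uses no eigenvectors, and it is tight already for matrices with distinct eigenvalues. We also determine the worst-case loss, up to absolute constants, for each prescribed number of failures, eigenvalue multiplicity and number of inputs, provided the smallest feasible number of inputs is at most $n^{1/4}$.

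## I. Introduction

An actuation scheme consumes two resources. Each column of the input matrix is a signal that must be generated and transmitted, and each non-zero entry is a link from a signal to a state variable. The *robust minimal controllability problem* (rMCP) of Pequito, Ramos, Kar, Aguiar and Ramos [1] minimizes the number of links, subject to controllability after any $s$ inputs fail. For *simple* dynamics matrices, i.e., those with distinct eigenvalues, [1] characterizes the optimal *dedicated* designs, in which every link has its own input. It then proposes to obtain designs with fewer inputs by *merging* columns.

For a simple matrix and no failures, merging is free. With failures it is not, because links that share an input are lost together (see Section V-A). Additional links may be needed to restore robustness, which suggests the following question.

$\mathcal Q_1$: *How many more links does a robust design need when it must use few inputs?*

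We call the ratio between the constrained and the unconstrained optimum the *price of merging*.

**Related Work:** Olshevsky [2] introduced the minimal controllability problem and determined its approximability. Our lower bounds adapt his encoding of set systems by eigenvector supports. The closest work is that of Zhang and Zhou [3], who fix the number of inputs in the case $s=0$. They characterize the feasible patterns, show by example that the number of inputs affects the optimal sparsity, and give an approximation algorithm based on graph coloring. Robust selection from a given set of actuators is treated in [4], and the hardness of testing robustness in [5]. See [6] for a recent survey.

For a simple matrix with exactly $s+1$ inputs, each column must control the system alone. The price is then at most the integrality gap of set covering, hence at most $1+\ln n$ [7]. To our knowledge, the dependence of the price on the number of inputs has not been determined before, even for $s=0$.

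Several of our tools come from other areas. Combinatorial batch codes [8]–[10] replicate items among servers so that every small set of items meets enough servers. We borrow their random assignments and their double-counting argument. Sparse random maps that preserve rank appear in [11], and random projections that approximately preserve the relative distance of a code appear in [12]. Here, up to $n$ eigenspaces must all keep their full tolerance to failures, possibly with no spare input. Hall-type conditions on the supports of generator matrices appear in [13], and one of our proofs uses a decomposition familiar from matroid sparsification [14], [15]. ∘

**Main Contributions:** (*i*) We give a random merging rule that is valid for every dynamics matrix and every feasible number of inputs. (*ii*) We prove lower bounds against all designs, including those that actuate different state variables. (*iii*) We determine the order of the worst-case price in all parameters, when the smallest feasible number of inputs is at most $n^{1/4}$. (*iv*) For the worst case over all matrices and all $s$, we determine the price up to an additive constant for every fixed input ratio, and up to a constant factor uniformly in that ratio. (*v*) We find its exact limit for input ratios $n^\delta$, except at a discrete set of exponents. ∘

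Section II states the problems and Section III collects the tools. Section IV presents the results and Section V illustrates them. The proofs are in the Appendix.

**Notation:** We write $[m]=\{1,\dots,m\}$. A *pattern* is a matrix $\bar B$ with entries in $\{0,\star\}$, and $\|\cdot\|_0$ counts non-zero entries. The *support* of a subspace of $\mathbb C^n$ is the set of coordinates that do not vanish identically on it. A column *meets* a set of rows if it has a non-zero entry in one of them. We write $f\asymp g$ if $f/g$ lies between two positive absolute constants.

## II. Problems Statement

Consider the system
$$x(k+1)=Ax(k)+Bu(k),\qquad A\in\mathbb R^{n\times n},\quad B\in\mathbb R^{n\times p},\quad n\ge2 .$$
We say that $B$ is *$s$-robust* if the system remains controllable after any set of at most $s$ columns of $B$ is deleted.

$\mathcal P_1$: Given $A$, $s$ and $p$, determine
$$\mathrm{opt}_p(A,s)=\min\{\|B\|_0:\ B\in\mathbb R^{n\times p}\text{ is }s\text{-robust}\}.$$

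The optimum of the rMCP is $\mathrm{opt}(A,s)=\min_p\mathrm{opt}_p(A,s)$. We do not assume that $A$ is simple or diagonalizable. Let $\mu$ be the largest geometric multiplicity of its eigenvalues, and set
$$r=\mu+s .$$
By Theorem 1 below, $\mathcal P_1$ is feasible exactly when $p\ge r$.

$\mathcal P_2$: For $p\ge r$, determine the worst-case price
$$\rho(n,\mu,s,p)=\max_A\frac{\mathrm{opt}_p(A,s)}{\mathrm{opt}(A,s)},$$
where $A$ ranges over the $n\times n$ matrices with largest geometric multiplicity $\mu$. For an *input ratio* $\beta\ge1$, determine also
$$R(n,\beta)=\sup\{\rho(n,\mu,s,p):\ 1\le\mu\le n,\ s\ge0,\ p\ge\beta(\mu+s)\}.$$

Both quantities are at least one.

## III. Preliminaries and Terminology

A *left-eigenspace* of $A$ is a non-zero space $\mathcal W=\{v\in\mathbb C^n:v^\intercal A=\lambda v^\intercal\}$. By the Popov–Belevitch–Hautus test [16],
$$B\text{ is }s\text{-robust}\iff\|v^\intercal B\|_0\ge s+1\ \text{ for every left-eigenvector }v.\tag{1}$$

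We use three classical combinatorial results.

**Proposition 1** (Rado's theorem, deficiency form [17, Ch. 11]). Let $\mathcal X_j$, $j\in\mathcal J$, be finitely many finite sets of vectors. The largest number of linearly independent vectors that can be chosen, at most one from each set, is
$$\min_{\mathcal K\subseteq\mathcal J}\Big(\operatorname{rank}\bigcup_{j\in\mathcal K}\mathcal X_j+|\mathcal J\setminus\mathcal K|\Big).\qquad\diamond$$

**Proposition 2** (Bollobás [18]). If pairs of finite sets $(\mathcal D_i,\mathcal I_i)$ satisfy $\mathcal D_i\cap\mathcal I_j=\emptyset$ exactly when $i=j$, then $\sum_i\binom{|\mathcal D_i|+|\mathcal I_i|}{|\mathcal D_i|}^{-1}\le1$. ⋄

**Proposition 3** (Edmonds [17, Ch. 11]). A finite family $\mathcal E$ of vectors contains $k$ disjoint bases of its span if and only if $|\mathcal E\setminus\mathcal X|\ge k(\operatorname{rank}\mathcal E-\operatorname{rank}\mathcal X)$ for every $\mathcal X\subseteq\mathcal E$. ⋄

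For integers $0\le a<b$ and $c\ge0$, define
$$\pi_{a,b}(c)=\binom ac\Big/\binom bc\quad(c\le a),\qquad\pi_{a,b}(c)=0\quad(c>a).$$
This is the probability that a random $c$-subset of $[b]$ lies in a given $a$-subset. We extend $\pi_{a,b}$ linearly between consecutive integers.

**Lemma 1.** Let $\pi=\pi_{a,b}$ and $y=a/b$, and let $c,c'$ be non-negative integers.

(a) $\pi(c+1)\le y\,\pi(c)$, and $\pi(c')\le\pi(c)^{c'/c}$ for $c'\ge c\ge1$.

(b) $\pi(c)\ge y^{2c}$ for $1\le c\le a/2$.

(c) If $m$ subsets of $[b]$, not necessarily distinct, have average size at most $x$, then some $a$-subset of $[b]$ contains at least $m\pi(x)$ of them. ⋄

## IV. The Price of Merging

Section IV-A turns robustness into a counting condition on the pattern of $B$. Sections IV-B and IV-C give upper and lower bounds on the price, and Section IV-D deduces the behavior of $R(n,\beta)$.

For $p\ge r$ and real $X\ge1$, the bounds are expressed through
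$$L=\ln\frac p{p-r+1},\qquad\Phi(X)=\min\{c\in\mathbb Z_{\ge0}:\ \pi_{t-1,p}(c)^t\le1/X\text{ for }t=s+1,\dots,r\}.$$
Since $((t-1)/p)^t\le(1-1/t)^t\le1/e$, Lemma 1(a) gives the first of the following estimates. The other two are immediate.
$$\Phi(n)\le1+\ln n,\qquad L\le\ln r,\qquad L\le\ln\frac\beta{\beta-1}\ \text{ if }p\ge\beta r,\ \beta>1.\tag{2}$$

### A. A Characterization of Robust Patterns

Call a pattern *admissible* if, for every non-zero subspace $\mathcal U$ of a left-eigenspace, at least $s+\dim\mathcal U$ columns meet the support of $\mathcal U$. For $s=0$, this is a dual form of the criterion in [3].

**Theorem 1.** The pattern of every $s$-robust matrix is admissible. Conversely, if the stars of an admissible $n\times p$ pattern are replaced by independent uniform elements of $[H]$, the result is $s$-robust with probability at least $1-n2^p/H$. ⋄

Thus $\mathrm{opt}_p(A,s)$ is the least number of stars in an admissible pattern with $p$ columns.

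### B. A Random Merging Procedure

Fix an $s$-robust matrix $B^0$ and let $\mathcal E$ be its set of links, i.e., positions of non-zero entries. We regard each link as a dedicated input and merge it into several of the $p$ new inputs.

---

**Algorithm 1:** Random merging with replication

**Input:** An $s$-robust matrix $B^0$ and integers $1\le c\le p$.

**Output:** A pattern $\bar B\in\{0,\star\}^{n\times p}$ with at most $c\|B^0\|_0$ stars.

1. Independently for each link, draw a uniform $c$-subset of $[p]$, called its *list*.
2. Set $\bar B_{i,j}=\star$ if some link in row $i$ has $j$ in its list, and $\bar B_{i,j}=0$ otherwise.

---

On a left-eigenspace $\mathcal W$, identify a link in row $i$ with the functional $v\mapsto v_i$. For a non-zero subspace $\mathcal U\subseteq\mathcal W$, let $\mathcal D(\mathcal U)$ be the set of links that do not vanish on $\mathcal U$. Theorem 1, applied to $B^0$, gives
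$$|\mathcal D(\mathcal U)|\ge s+\dim\mathcal U.\tag{3}$$

The *closure* of $\mathcal U$ is the common kernel in $\mathcal W$ of the links outside $\mathcal D(\mathcal U)$. It contains $\mathcal U$ and has the same set $\mathcal D$. Call $\mathcal U$ *deficient* if it equals its closure and the lists of the links in $\mathcal D(\mathcal U)$ cover fewer than $s+\dim\mathcal U$ columns. If no subspace is deficient, then $\bar B$ is admissible.

An eigenspace can have exponentially many closed subspaces. The next lemma bounds their total contribution independently of the number of links.

**Lemma 2.** Let $p\ge r$, $s<t\le r$ and $c\ge1$. Suppose the lists are random and that, for every $w$, the lists of any $w$ given links all lie in any given $(t-1)$-set with probability at most $\pi_{t-1,p}(c)^w$. Then, in each left-eigenspace, the expected number of deficient subspaces of dimension $t-s$ is at most
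$$F_t(c)=\binom rt\binom p{t-1}\pi_{t-1,p}(c)^t.\qquad\diamond$$

**Theorem 2.** Let $A$ and $s$ be arbitrary, let $p\ge r$, and let $a\ge1$ be an integer. With $c=\min\{p,\ \Phi(n)+\lceil2L\rceil+4+a\}$, Algorithm 1 returns an admissible pattern with probability at least $1-e^{-a}$. In particular,
$$\rho(n,\mu,s,p)\le\Phi(n)+2L+6.\qquad\diamond$$

**Remark 1.** Given $B^0$, the procedure needs only $n$, $\mu$, $s$ and $p$. It computes no eigenvector and tests no failure set. Its guarantee is relative to $B^0$, so it also applies to approximate solutions of the rMCP. By (2), every robust design can be compressed to the smallest feasible number of inputs while multiplying the number of links by at most $\ln n+2\ln r+7$. ⋄

### C. Lower Bounds

We first realize set systems by dynamics matrices.

**Lemma 3.** Let $s<t\le r\le m$, let $\mathcal S_1,\dots,\mathcal S_M\subseteq[m]$ have at least $t$ elements each, and let $n\ge m+\mu+(t-s)M$. There is a diagonalizable $A\in\mathbb Q^{n\times n}$, with largest multiplicity $\mu$, such that:

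(a) $\mathrm{opt}(A,s)\le m$;

(b) for every $p\ge r$, there is an $m\times p$ pattern with at most $\mathrm{opt}_p(A,s)$ stars in which each $\mathcal S_j$ is met by at least $t$ columns. ⋄

**Theorem 3.** Let $p\ge r$ and $X=n/(12r^3\ln(en))$. If $X\ge1$, then
$$\rho(n,\mu,s,p)\ge\max\{\Phi(X)-1,\ L/7\}.$$
The bound is witnessed by diagonalizable matrices, which are simple when $\mu=1$. ⋄

Theorems 2 and 3 match in the following sense.

**Theorem 4.** If $r\le n^{1/4}$, then for every $p\ge r$,
$$\rho(n,\mu,s,p)\asymp1+\ln\frac p{p-r+1}+\max_{s<t\le r}\min\Big\{t,\ \frac{\ln n}{t\ln(p/(t-1))}\Big\},\tag{4}$$
where the term with $t=1$ is read as zero. If $n\to\infty$ and $r=n^{o(1)}$, then $\rho(n,\mu,s,p)=(1+o(1))\Phi(n)+O(1+L)$. ⋄

### D. The Price as a Function of the Input Ratio

For $\beta>1$, define
$$f_\beta(\gamma)=\int_0^\gamma\ln\frac{\beta-u}{1-u}\,du,\qquad\kappa(\beta)=\max_{0<\gamma\le1}\frac\gamma{\sqrt{f_\beta(\gamma)}}.$$
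The maximum exists because $f_\beta$ is continuous on $[0,1]$ and $f_\beta(\gamma)\ge\gamma\ln\beta$. Our main result places no restriction on $\mu$ or $s$.

**Theorem 5.**

(i) $n/4\le R(n,1)\le n/4+O(1)$.

(ii) For every $\beta>1$ there is a constant $C_\beta$ such that
$$\kappa(\beta)\sqrt{\ln n}-C_\beta\ \le\ R(n,\beta)\ \le\ \kappa(\beta)\sqrt{\ln n}+2\ln\frac\beta{\beta-1}+7 .$$
The lower bound holds already for simple matrices.

(iii) Uniformly for $n\ge2$ and $\beta>1$,
$$R(n,\beta)\asymp1+\min\Big\{\ln n,\sqrt{\log_\beta n}\Big\}+\min\Big\{n,\ \ln\frac\beta{\beta-1}\Big\}.\qquad\diamond$$

By (iii), a bounded worst-case price requires an input ratio that grows as a power of $n$. In that range, the limiting price is a step function of the exponent.

**Theorem 6.** Fix an integer $K\ge1$ and a real $\delta$ with $\frac1{K(K+1)}<\delta<\frac1{K(K-1)}$, where $1/0=\infty$. Then
$$\lim_{n\to\infty}R(n,n^\delta)=K.\qquad\diamond$$

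## V. Illustrative Examples

### A. Merging Can Destroy Robustness

Let $s=1$ and
$$A=\begin{bmatrix}4&-1&1\\-2&3&-1\\2&1&5\end{bmatrix}.$$
This is the three-state example of [1], transposed so that the vectors listed there are left-eigenvectors. They are $(1,1,0)$, $(0,1,1)$ and $(1,0,1)$, with eigenvalues $2$, $4$ and $6$.

By (1), every two rows must together contain at least two links. Hence $\mathrm{opt}(A,1)=3$, attained by $I_3$. With two inputs, each column must meet all three supports, so $\mathrm{opt}_2(A,1)=4$. Merging two columns of $I_3$ therefore destroys robustness, whatever values are chosen afterwards. Thus Theorem 9 of the arXiv version of [1], which permits arbitrary merges, needs an additional hypothesis when failures are allowed. By Theorem 1, that hypothesis is the admissibility of the merged pattern.

### B. The Smallest Number of Inputs

For $p=r\le n^{1/4}$, formula (4) reduces to $\rho\asymp\min\{r,\ln n\}$. In the failure-free setting of [3], using only $\mu\le n^{1/4}$ inputs thus costs a factor of order $\min\{\mu,\ln n\}$ in the worst case. By Remark 1, the linear price in Theorem 5(i) can occur only when $s$ is exponentially large in $n$.

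### C. Twice the Smallest Number of Inputs

Here $f_2(\gamma)=2\ln2-(2-\gamma)\ln(2-\gamma)+(1-\gamma)\ln(1-\gamma)$. Numerically, $\kappa(2)\approx0.878$, attained near $\gamma=0.89$. For a million states, the price is therefore below $12$ for every $A$ and every $s$.

The lower bound in Theorem 5(ii) uses $s$ of order $\sqrt{\ln n}$, and a larger number of failures can make merging cheaper. Indeed, if $p\ge2r$ and $s\ge\ln n$, then $\Phi(n)\le2$, and Theorem 2 bounds the price by $10$ in every dimension.

## VI. Conclusions and Further Research

Inputs and links cannot in general be minimized together in a robust design. When the number of inputs exceeds its minimum by a fixed factor greater than one, the worst-case cost in links grows as $\sqrt{\ln n}$, and random merging attains it up to an additive constant.

The upper bound of Theorem 2 holds for all parameters, but the matching formula (4) is proved only for $r\le n^{1/4}$. It would be interesting to determine the price when the multiplicity is comparable to $n$, to treat the endpoints in Theorem 6, and to derandomize Algorithm 1.

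## Appendix

**Proof of Lemma 1.** For $c\le a+1$, we have $\pi(c)=\prod_{i=0}^{c-1}\frac{a-i}{b-i}$. The factors start at $y$ and decrease, which gives (a). For $i\le a/2$,
$$\frac{b-i}{a-i}=1+\frac{b-a}{a-i}\le1+2(y^{-1}-1)\le y^{-2},$$
which gives (b).

A fixed $c$-set lies in a uniform random $a$-set with probability $\pi(c)$. For $c<b$, the difference $\pi(c)-\pi(c+1)$ is therefore the probability that the random set contains $2,\dots,c+1$ but not $1$. This probability is non-increasing in $c$, so $\pi$ is convex and non-increasing. By Jensen's inequality, the random set contains at least $m\pi(x)$ of the given sets in expectation, which gives (c). ∎

**Proof of Theorem 1.** Suppose that only $h<s+\dim\mathcal U$ columns of $B$ meet the support of $\mathcal U$. Some non-zero $v\in\mathcal U$ annihilates $\min\{h,\dim\mathcal U-1\}$ of them. Then $\|v^\intercal B\|_0\le s$, so $B$ is not $s$-robust.

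Conversely, let $\bar B$ be admissible. Fix a left-eigenspace $\mathcal W$ of dimension $d$ and a set $\mathcal J$ of $p-s$ columns. For $j\in\mathcal J$, let $\mathcal X_j$ consist of the functionals $v\mapsto v_i$ on $\mathcal W$ with $\bar B_{i,j}=\star$. Given $\mathcal K\subseteq\mathcal J$, let $\mathcal U$ be the common kernel of $\bigcup_{j\in\mathcal K}\mathcal X_j$, so that this union has rank $d-\dim\mathcal U$.

No column in $\mathcal K$ meets the support of $\mathcal U$. Admissibility therefore gives $|\mathcal J\setminus\mathcal K|\ge\dim\mathcal U$. By Proposition 1, there are $d$ stars, in distinct columns of $\mathcal J$, whose functionals are independent.

Let the rows of $W$ be a basis of $\mathcal W$. Setting these $d$ stars to one and the others to zero shows that some $d\times d$ minor of $WB_{\mathcal J}$ is a non-zero polynomial in the free entries of $B$. The product of these minors, over all $\mathcal W$ and $\mathcal J$, has degree at most $n\binom ps\le n2^p$. Wherever it is non-zero, $B$ is $s$-robust. By the Schwartz–Zippel lemma, it vanishes with probability at most $n2^p/H$. ∎

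**Proof of Lemma 2.** Let $\mathcal U_1,\mathcal U_2,\dots$ be the finitely many closed subspaces of dimension $t-s$ in $\mathcal W$. Put $\mathcal D_i=\mathcal D(\mathcal U_i)$ and $w_i=|\mathcal D_i|$, so that $w_i\ge t$ by (3). Choose a set $\mathcal I_i\subseteq\mathcal E\setminus\mathcal D_i$ of $\dim\mathcal W-(t-s)\le r-t$ links whose common kernel is $\mathcal U_i$.

If $\mathcal D_i\cap\mathcal I_j=\emptyset$, then $\mathcal U_i\subseteq\mathcal U_j$, and hence $i=j$. Proposition 2 yields
$$\sum_i\binom{w_i+r-t}{w_i}^{-1}\le1.\tag{5}$$

Write $\pi=\pi_{t-1,p}(c)$, so that $\pi\le(t-1)/r$. For $w\ge t$, the sequence $\binom{w+r-t}w\pi^w$ is non-increasing, since passing from $w$ to $w+1$ multiplies it by
$$\frac{w+1+r-t}{w+1}\,\pi\le\frac{r+1}{t+1}\cdot\frac{t-1}r\le1 .$$
Together with (5), this gives $\sum_i\pi^{w_i}\le\binom rt\pi^t$. Finally, $\mathcal U_i$ is deficient with probability at most $\binom p{t-1}\pi^{w_i}$. ∎

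**Proof of Theorem 2.** There are at most $n$ pairs $(\mathcal W,t)$ with $1\le t-s\le\dim\mathcal W$. By Lemma 2, it suffices to show that $F_t(c)\le e^{-a}/n$. If $c\ge t$, then $F_t(c)=0$. Otherwise $c<p$, and $y=(t-1)/p$ lies in $(0,1)$.

The inequality $(1-y)\ln\frac1{1-y}\le y$ and the bound $\ln\frac1{1-y}\le L$ give $\ln\frac1{1-y}\le(1+L)y$. Since $1-y\le\ln\frac1y$, it follows that
$$(1-y)\ln\frac1{1-y}\le(1+L)\,y\ln\frac1y .$$
The entropy bound on binomial coefficients now gives
$$\binom p{t-1}\le y^{-py}(1-y)^{-p(1-y)}\le y^{-(2+L)(t-1)}.$$
Moreover, $\binom rt\le\binom pt\le y^{-1}\binom p{t-1}$. Hence $\binom rt\binom p{t-1}\le y^{-(4+2L)t}$.

By Lemma 1(a) and the definition of $\Phi$, we have $\pi_{t-1,p}(c)^t\le y^{(2L+4+a)t}/n$. Therefore $F_t(c)\le y^{at}/n\le e^{-a}/n$. For the bound on $\rho$, take $B^0$ optimal and $a=1$, and apply Theorem 1. ∎

**Proof of Lemma 3.** To a pair $(\mathcal S,d)$, associate the $d\times m$ block whose $(j,i)$ entry is $i^{j-1}$ for $i\in\mathcal S$ and zero otherwise. Every non-trivial combination of its rows has at least $|\mathcal S|-d+1$ non-zero entries.

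Form a matrix $G$ with $n-m$ rows by stacking the blocks $(\mathcal S_j,t-s)$ for $j\in[M]$, one block $([m],\mu)$, and as many blocks $([m],1)$ as needed. Set
$$V=\begin{bmatrix}I_m+\mathbf 1\mathbf 1^\intercal&0\\G&I_{n-m}\end{bmatrix},\qquad A=V^{-1}\Lambda V.$$
Here $\Lambda$ is an integer diagonal matrix in which two diagonal entries agree exactly when their rows belong to the same block of $G$. The left-eigenspaces of $A$ are spanned by the corresponding groups of rows of $V$.

Every left-eigenvector has at least $s+1$ non-zero entries among its first $m$ coordinates. Thus $[I_m\ 0]^\intercal$ is $s$-robust, which proves (a).

For (b), take the pattern of an optimal matrix with $p$ columns. Each row outside $[m]$ belongs to exactly one block $(\mathcal S,d)$. Move its stars, within their columns, to a row in $\mathcal S$. This does not increase the number of stars. The eigenspace of the block $(\mathcal S_j,t-s)$ is supported on $\mathcal S_j$ and on the rows of that block. By Theorem 1, at least $t$ columns met this support, and all of them now meet $\mathcal S_j$. ∎

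**Proof of Theorem 3.** *First bound.* Let $c=\Phi(X)-1$. We may assume that $c\ge1$. For some $t$ with $s<t\le r$, the number $\pi=\pi_{t-1,p}(c)$ satisfies $\pi^t>1/X$. In particular, $t\ge2$. Put $h=tr$ and $m=\lceil h/\pi\rceil$, so that $r\le m\le(h+1)/\pi\le2r^2X$.

A uniform $t$-subset of $[m]$ lies in a given $h$-subset with probability at least
$$\Big(\frac{h-t+1}m\Big)^t\ge\pi^t\Big(1-\frac1t\Big)^t>\frac1{4X}.$$
Also, $\ln\binom mh\le h\ln(2e/\pi)\le2r^2+r\ln X$. Draw $M=\lceil4X(2r^2+r\ln X)\rceil$ independent uniform $t$-subsets $\mathcal S_j$. By the union bound, there is an outcome in which every $h$-subset contains one of them. Lemma 3 applies to this outcome, because
$$m+\mu+(t-s)M\le12r^3X\ln(eX)\le n.$$

Suppose that $\mathrm{opt}_p(A,s)\le cm$, and apply Lemma 1(c) to the rows of the pattern in Lemma 3(b). Some $t-1$ columns contain all the stars of at least $m\pi\ge h$ rows. These rows include some $\mathcal S_j$, which is then met by fewer than $t$ columns. This contradiction shows that the price exceeds $c$.

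*Second bound.* We may assume that $L>7$. Put $q=p-r+1$ and $g=\lfloor L/\ln4\rfloor$. Then $4^g\le p/q\le r$ and $g/4\ge L/7$. Divide $m=2g\lceil r/g\rceil\le4r$ rows into $2g$ equal groups, and let the $\mathcal S_j$ be all unions of $g$ groups. There are at most $r$ such sets, each with at least $r$ elements. Lemma 3 applies with $t=r$, since $n\ge6r^2$.

Suppose that $\mathrm{opt}_p(A,s)\le gp$. A column of the resulting pattern then meets at most $g$ groups on average. By Lemma 1(c), some $g$ groups contain all the stars of at least $p/\binom{2g}g\ge q$ columns. The union of the other $g$ groups is met by at most $p-q=r-1$ columns, a contradiction. Hence the price exceeds $gp/m\ge g/4$. ∎

**Proof of Theorem 4.** Let $\Psi$ be the last term in (4). For all parameters with $p\ge r$,
$$\Psi/2\le\Phi(n)\le\Psi+1.\tag{6}$$
The upper bound follows from $\pi_{t-1,p}(c)\le((t-1)/p)^c$ and from $\pi_{t-1,p}(c)=0$ for $c\ge t$. For the lower bound, fix $t\ge2$ with $s<t\le r$. Either $\Phi(n)\ge t/2$, or Lemma 1(b) gives $((t-1)/p)^{2t\Phi(n)}\le1/n$. In both cases, $\Phi(n)$ is at least half of the term indexed by $t$. Theorem 2 and (6) give the upper bound in (4).

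Write the number $X$ of Theorem 3 as $n^\theta$. Since $r\le n^{1/4}$, we have $1/5\le\theta\le1$ once $n$ exceeds an absolute constant. Lemma 1(a) gives $\Phi(n)\le\lceil\Phi(X)/\theta\rceil$. Hence, by Theorem 3,
$$\rho\ge\max\{1,\ \theta\Phi(n)-2,\ L/7\}.$$
With (6), this proves (4) for large $n$. For bounded $n$, the right side of (4) is at most $1+2r$, which is bounded, while $\rho\ge1$. If $r=n^{o(1)}$, then $\theta\to1$, which gives the last assertion. ∎

**Proof of Theorem 5.** *(i), upper bound.* If $s<n^2$, Theorem 2 and (2) bound the price by $O(\ln n)$. Let $s\ge n^2$, and let $\tau$ be the least size of a set of rows that intersects the support of every left-eigenvector. Filling these rows in $r$ columns gives an admissible pattern, so $\mathrm{opt}_p(A,s)\le r\tau$.

In an optimal unconstrained design, consider the $\tau-1$ rows with the most links. Some left-eigenvector vanishes on them, so the other $n-\tau+1$ rows contain at least $s+1$ links. Hence $\mathrm{opt}(A,s)\ge(s+1)n/(n-\tau+1)$, and the price is at most
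$$\frac r{s+1}\cdot\frac{\tau(n-\tau+1)}n\le\Big(1+\frac1n\Big)\frac{(n+1)^2}{4n}=\frac n4+O(1).$$

*(i), lower bound.* Let $g=\lfloor n/2\rfloor$ and $A=V^{-1}\Lambda V$, where $V_{j,i}=i^{j-1}$. Choose $\Lambda$ diagonal, with its first $g+1$ diagonal entries equal and no other repetition. Every left-eigenvector has at least $n-g\ge n/2$ non-zero entries. Placing $\lceil2(s+1)/n\rceil$ dedicated inputs on each row shows that $\mathrm{opt}(A,s)\le2(s+1)+n$.

Fix $\beta\ge1$, and put $p=\lceil\beta r\rceil$ and $x=\mathrm{opt}_p(A,s)/p$. As $s\to\infty$, the price is at least $(1-o(1))x/2$. For any $g$ rows, some left-eigenvector vanishes on them, so at most $p-s-1$ columns of an $s$-robust matrix are supported there. By Lemma 1(c),
$$\pi_{g,n}(x)\le1-\frac{s+1}p\longrightarrow1-\frac1\beta\qquad(s\to\infty).\tag{7}$$
For $\beta=1$, this forces $\liminf x\ge g+1\ge n/2$. Thus $R(n,1)\ge n/4$.

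*(ii), upper bound.* Write $f=f_\beta$ and $\kappa=\kappa(\beta)$. Let $p\ge\beta r$, and suppose that $c=\Phi(n)-1\ge1$. For some $t$ with $c<t\le r$, we have $\pi_{t-1,p}(c)^t>1/n$. Since $p\ge\beta t$ and the integrand of $f$ is increasing,
$$\ln n>t\sum_{i=1}^c\ln\frac{p-i+1}{t-i}\ge t\sum_{i=1}^c\ln\frac{\beta-i/t}{1-i/t}\ge t^2f(c/t)\ge\frac{c^2}{\kappa^2}.$$
Thus $\Phi(n)\le\kappa\sqrt{\ln n}+1$ in all cases. Now apply Theorem 2 and (2).

*(ii), lower bound.* Let $\gamma$ attain $\kappa$, and take $\mu=1$, $p=\lceil\beta(s+1)\rceil$ and $c=\lfloor\gamma s\rfloor$. Since $p\le\beta s+\beta+1$,
$$-\ln\pi_{s,p}(c)\le\sum_{i=0}^{c-1}\Big(\ln\frac{\beta-i/s}{1-i/s}+\frac{\beta+1}{\beta s-i}\Big)\le sf(\gamma)+\frac{\beta+1}{\beta-1}.$$
Hence $-(s+1)\ln\pi_{s,p}(c)\le f(\gamma)(s+C)^2$, where $C$ depends only on $\beta$. For large $n$, choose $s=\lfloor\sqrt{\ln n/f(\gamma)}-C-1\rfloor$. Then
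$$-(s+1)\ln\pi_{s,p}(c)\le\ln n-2\sqrt{f(\gamma)\ln n}+f(\gamma).$$
In Theorem 3, we have $\ln X=\ln n-O_\beta(\ln\ln n)$, so $\Phi(X)>c$ for large $n$. Some simple matrix therefore has price at least $c=\kappa\sqrt{\ln n}-O_\beta(1)$. Small values of $n$ are absorbed into $C_\beta$.

*(iii).* For $p\ge\beta r$, we have $\Psi\le\max_t\min\{t,(\log_\beta n)/t\}\le\sqrt{\log_\beta n}$. The upper bound follows from Theorem 2, (2), (6) and $R(n,\beta)\le R(n,1)=O(n)$.

For the lower bound, it suffices to treat each minimum when it exceeds a large absolute constant. First let $t=\lfloor\min\{\ln n,\sqrt{\log_\beta n}\}\rfloor$, and take $\mu=1$, $s=t-1$ and $p=\lceil\beta t\rceil\le\beta(t+1)$. Then $r=t\le n^{1/4}$, and
$$t\ln\frac p{t-1}\le t\ln\beta+4\le\frac{5\ln n}t.$$
Thus $\Psi\ge t/5$, and Theorem 4 gives $R(n,\beta)=\Omega(t)$.

Next, use the matrix from the lower bound in (i), and let $a=\min\{g,\lfloor\frac13\ln\frac\beta{\beta-1}\rfloor\}\ge1$. By Lemma 1(a) and $n\le3g$,
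$$\pi_{g,n}(a)\ge\binom ng^{-a/g}\ge8^{-a}>1-\frac1\beta.$$
By (7), we have $x>a$ for large $s$. Hence $R(n,\beta)\ge a/2$. ∎

**Proof of Theorem 6.** Put $\beta=n^\delta$. All estimates below are for large $n$ and are uniform in $A$, $s$ and $p$.

*Lower bound.* The case $K=1$ is trivial. For $K\ge2$, apply Lemma 3 with $\mu=1$, $t=s+1=K$, $m=\lfloor(n/3)^{1/K}\rfloor$ and all $K$-subsets of $[m]$. Take $p=\lceil\beta K\rceil$. In the resulting pattern, any $K-1$ columns contain all the stars of at most $K-1$ rows. The number of rows with fewer than $K$ stars is therefore at most
$$(K-1)\binom p{K-1}=O(n^{\delta(K-1)})=o(m).$$
Thus the price is at least $K-o(1)$.

For the upper bounds, let $p\ge\beta r$ and let $B^0$ be optimal, with $N$ links. If $N\le p$, the price is one. We therefore assume that $N>p\ge\beta$.

*Upper bound for $K\ge2$.* Give each link a list of size $K$, in one of two ways.

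- If $N>\binom pK$, draw the lists independently and uniformly, and put $t_0=K+1$.
- Otherwise, draw them uniformly without replacement, and put $t_0=K+2$.

Lemma 2 applies in both cases. No subspace with $t=s+\dim\mathcal U<t_0$ is deficient. Indeed, one list covers $K$ columns, two distinct lists cover at least $K+1$, and $|\mathcal D(\mathcal U)|\ge t$ by (3).

Repair each deficient subspace $\mathcal U$ by adding at most $t$ columns to the list of one link in $\mathcal D(\mathcal U)$. The resulting pattern is admissible. With $y=(t-1)/p\le1/\beta$, we have $\binom p{t-1}\le(e/y)^{t-1}$ and $\binom rt\le(er/t)^t\le(e/(\beta y))^t$. Therefore
$$tF_t(K)\le e^{3t}\beta^{-t}y^{(K-2)t+1}\le e^{3t}\beta^{-(K-1)t-1}.$$
The last expression decreases with $t$, so the expected number of added stars is $O(n\beta^{-(K-1)t_0-1})$.

In the first case, this is $O(n\beta^{-K^2})$, while $N>(\beta/K)^K$. In the second, it is $O(n\beta^{-K^2-K+1})$, while $N>\beta$. In both cases, it is $O(n\beta^{-K(K+1)})N=o(N)$. Some outcome thus has at most $(K+o(1))N$ stars.

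*Upper bound for $K=1$.* Here $\delta>1/2$. Fix $\eta\in(0,1)$, and put $k=\lceil\ln^2n\rceil$ and $p'=\lceil p/2\rceil$. Each link draws one uniform column from $[p']$ and, with probability $\eta$, draws a second one. All choices are independent. The other columns, of which there are at least $k\mu$, are kept in reserve.

*Step 1: decomposition.* Fix a left-eigenspace $\mathcal W$ of dimension $d$, and start with $\mathcal E'=\mathcal E$. While $\mathcal E'$ does not contain $k$ disjoint bases of its span, replace it by a subset that violates the inequality of Proposition 3. Each replacement lowers the rank and removes fewer than $k$ links per unit of rank lost. At the end, $\mathcal E'$ has $k$ disjoint bases, and $\mathcal Z=\mathcal E\setminus\mathcal E'$ has at most $kd$ elements.

*Step 2: counting.* Consider a non-empty set $\mathcal D'=\mathcal D(\mathcal U)\cap\mathcal E'$ of size $w$, where $\mathcal U\subseteq\mathcal W$. Each of the $k$ bases intersects $\mathcal D'$, since otherwise all of $\mathcal E'$ would vanish on $\mathcal U$. Hence $w\ge k$. Moreover, one of the bases, say $\mathcal I$, has at most $w/k$ elements in $\mathcal D'$.

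The set $\mathcal E'\setminus\mathcal D'$ contains every link of $\mathcal E'$ in its span. That span is generated by $\mathcal I\setminus\mathcal D'$ and at most $w/k$ further links. Thus $\mathcal D'$ is determined by $\mathcal I$ and by the rows of the removed and added links. There are at most $k(n+1)^{2w/k}$ such sets of size $w$.

*Step 3: the draws in $\mathcal D'$.* Condition on the draws of $\mathcal Z$, and expose those of $\mathcal D'$ one at a time. Call a draw *fresh* if its column was drawn neither by $\mathcal Z$ nor earlier in $\mathcal D'$. Call it *good* if it is fresh or if $r$ fresh draws have already occurred. Given the past, a draw is good with probability at least $1-\xi$, where $\xi=(2k\mu+r)/p'\le6k/\beta=o(1)$.

The number of good draws therefore stochastically dominates a sum of $w$ independent variables in $[0,2]$, each with mean $(1+\eta)(1-\xi)\ge1+\eta/2$. By Hoeffding's inequality, it is below $w$ with probability at most $e^{-\eta^2w/8}$. Since
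$$nk\sum_{w\ge k}(n+1)^{2w/k}e^{-\eta^2w/8}=o(1),$$
with probability $1-o(1)$ every such set $\mathcal D'$, in every eigenspace, has at least $\min\{w,r\}$ fresh draws. Call this event *success*.

*Step 4: repair.* For each eigenspace, consider the links of $\mathcal Z$ whose first draw equals the first draw of another link of $\mathcal Z$. Add pairwise distinct reserve columns to their lists. The links of $\mathcal Z$ now have distinct representative columns, none of which is the column of a fresh draw.

On success, the lists of any $\mathcal D(\mathcal U)$ therefore cover at least
$$|\mathcal D(\mathcal U)\cap\mathcal Z|+\min\{|\mathcal D(\mathcal U)\cap\mathcal E'|,\ r\}\ \ge\ \min\{|\mathcal D(\mathcal U)|,\ r\}\ \ge\ s+\dim\mathcal U$$
columns, so the pattern is admissible. The expected number of stars added in the repair is at most
$$\sum_{\mathcal W}\frac{(k\dim\mathcal W)^2}{p'}\le\frac{2k^2n}\beta\le\frac{2k^2n}{\beta^2}\,N=o(N).$$
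Conditioned on success, the expected total number of stars is thus at most $(1+\eta+o(1))N$. Since $\eta$ was arbitrary, $R(n,n^\delta)\to1$. ∎
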